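# One-Layer Transformer Provably Needs Exponential Time to Attend to Distant Nearest Neighbors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far the distribution-shift guarantees for one-layer transformers trained on the one-nearest-neighbor task can be pushed. Gradient descent produces a model that attends to the nearest neighbor only within a certain radius of the query. We compute the training time needed to reach each radius, including its leading constant, for the square loss, cross entropy and squentropy. On one prompt with $N$ examples and constant margin, an argmax head is correct after polynomially many steps, while a rounding head needs $8^{N-o(N)}$ steps. The radius remains too small to cover the sphere at all late times, so the distribution-free bounds on the logit error stated in earlier work do not hold.

## 1 Introduction

One-nearest-neighbor (1-NN) prediction is among the few in-context tasks for which the training of softmax attention has been analyzed rigorously. It is therefore a good place to ask how long training must run before a learned algorithm works on prompts unlike those in the training data.

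Li et al. (2024) studied binary labels and classified by rounding a scalar output. Athreya and Wang (2026) extended the analysis to $K$ classes and replaced rounding by an argmax head. Theorem 2 of each paper states that the output approaches the 1-NN label, at a polynomial rate, under every test distribution with a margin. The resulting guarantees for the two heads have the same form.

In this work, we show that the two heads are exponentially far apart. Sharpening attention also raises the score that the query gives to itself, and only rare training prompts push back. As a result, the query absorbs almost all attention whenever its nearest neighbor is unusually far away. We prove that the time needed to repair this at a given distance is, up to an explicit factor, the **inverse cube of the training density of that nearest-neighbor distance**. The upper and lower bounds agree to a factor $1+o(1)$, uniformly in the context length, the dimension and the number of classes. The argmax head is unaffected because it ignores the scale of the logits.

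## 2 Related works

### 2.1 Transformers and nearest neighbors

Our model and its two-parameter reduction come from Li et al. (2024) and Athreya and Wang (2026). The latter test cross entropy and squentropy (Hui et al., 2023) experimentally and leave their analysis open.

The closest later result is due to Wu and Cao (2026). For a variant with positional encodings, trained with the square loss, they prove that the ratio of the masking coefficient to the attention scale tends to $2$ in absolute value. They deduce eventual correctness on test prompts without ties or points antipodal to the query. Their theorem gives no rate. In the original model, we show that the corresponding ratio approaches $2$ from below and determine its speed.

### 2.2 Training dynamics of a sharp softmax

Liu et al. (2026a) and Kühn et al. (2026) derive $t^{1/3}$ growth of the softmax scale in teacher–student models, and Liu et al. (2026b) extend this to attention and to general losses. That exponent, and the expansion over near-ties that explains it, are theirs. We need a version with uniform error bounds and a second near-tie, between the nearest neighbor and the query.

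Le et al. (2026) analyze a two-parameter attention model for threshold estimation by trapping a parameter ratio in a shrinking region. Our proof uses a trapping argument of the same kind. In our setting the query acts as an attention sink in the sense of Xiao et al. (2024).

## 3 Setup and assumptions

Let $N\ge3$ be the context length, $d\ge3$ the dimension and $K\ge2$ the number of classes. Put $\kappa=(K-1)/K$ and $s(v)=1/(1+e^{-v})$. The letter $C$ denotes a sufficiently large absolute constant.

### 3.1 Problem Setup

An instance consists of examples $(x_j,c_j)\in\mathcal S^{d-1}\times[K]$ for $j\in[N]$ and a query $x_{N+1}\in\mathcal S^{d-1}$. We measure distance to the query by
$$z_j=\tfrac12\|x_j-x_{N+1}\|^2\in[0,2].$$
The subscript $*$ denotes a nearest neighbor, so $z_*=\min_jz_j$ and the target label is $c_*$. The margin event $A_\delta$ says that $z_j\ge z_*+\delta/2$ whenever $c_j\ne c_*$.

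**Model.** Class $c$ has the simplex code $u_c=e_c-\mathbf 1/K$ (Mroueh et al., 2012). The tokens are $h_j=[x_j;u_{c_j};0]$ for $j\in[N]$ and the query token $h_0=[x_{N+1};0;1]$, which we index by $0$. A matrix $W$ gives attention weights and logits
$$q_j=\frac{\exp(h_j^\top Wh_0)}{\sum_{i=0}^N\exp(h_i^\top Wh_0)},\qquad \ell=\sum_{j=1}^Nq_ju_{c_j}.$$

**Heads.** The *argmax head* returns $\arg\max_k\ell_k$. The *rounding head* returns the integer closest to $\sum_{j=1}^Nq_jc_j$.

**Training.** We run $W^{t+1}=W^t-\eta\nabla L(W^t)$ on the population loss $L(W)=\mathbb E\,\phi(\ell,c_*)$. We call $\tau=\eta t$ the training time.

### 3.2 Assumptions on training

**Assumption 1 (Training distribution).** All inputs are uniform on $\mathcal S^{d-1}$, all labels are uniform on $[K]$, and these variables are independent.

**Assumption 2 (Initialization and step size).** $W^0=\operatorname{diag}(0,\dots,0,-\sigma)$ with $\sigma\ge\log(200d)$, and $0<\eta\le1/2$.

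For $N\ge9$, the condition on $\sigma$ follows from the condition $\sigma>2\log(Nd)$ imposed in both earlier papers.

**Assumption 3 (Loss).** Either $\phi$ is a convex combination of
$$\phi^{\rm sq}(\ell,c)=\tfrac12\|\ell-u_c\|^2\quad\text{and}\quad\phi^{\rm ce}(\ell,c)=\log\textstyle\sum_ke^{\ell_k}-\ell_c,$$
or $K\ge3$ and $\phi$ is the squentropy $\phi^{\rm ce}(\ell,c)+\frac1{K-1}\sum_{k\ne c}\ell_k^2$.

This covers the losses considered by Athreya and Wang except squentropy with $K=2$. Section 4.2 shows that the exception is necessary.

**Distance laws.** Under Assumption 1 the $z_j$ are independent, with density
$$f(z)=k_d\,(z(2-z))^{(d-3)/2},\qquad k_d=\frac{\Gamma(d/2)}{\sqrt\pi\,\Gamma((d-1)/2)}.$$
Let $S(z)=\mathbb P(z_1>z)$. Then $z_*$ has tail $G=S^N$ and density $g=NfS^{N-1}$. Densities are zero outside $[0,2]$. Let $m\in[0,1]$ be a maximizer of $g$.

## 4 Main results

Assumptions 1–3 are in force unless stated otherwise. The proofs are in the appendix. We start with two preparatory facts.

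**Lemma 1 (Two-parameter reduction).** For all $t$, $W^t=\operatorname{diag}(\xi_1^tI_d,\,0_{K\times K},\,-\xi_2^t)$ for some scalars $\xi_1^t,\xi_2^t$.

**Lemma 2 (Growth rate).** For all $t$ we have $\xi_1^t\ge0$ and $\xi_2^t\ge\sigma$. Both $1+\xi_1^t$ and $\big(L(W^t)-\phi(u_1,1)\big)^{-1}$ are within a factor $(Nd)^C$ of $(1+\tau)^{1/3}$.

By Lemma 1, $q_j\propto e^{-\xi_1z_j}$ for $j\in[N]$ and $q_0\propto e^{-\xi_2}$. The query therefore competes like an example with code $0$ placed at distance
$$r_t=\xi_2^t/\xi_1^t.$$
We call $r_t$ the *attention radius*. It starts at $r_0=\infty$.

The loss affects the radius through two constants,
$$\Delta=\phi(0,1)-\phi(u_1,1),\qquad J=\kappa\int_0^\infty\big[\phi(s(v)u_1+s(-v)u_2,\,1)-\phi(u_1,1)\big]\,dv.$$
Both lie between positive absolute constants. For the square loss, $\Delta=\kappa/2$ and $J=\kappa(\log2-\frac12)$. Put
$$\mu=JN(N-1)\int_0^2f^2S^{N-2}\,dz,$$
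and define the *recovery time*
$$T(\rho)=\frac{\mu^2\rho^3}{3\Delta^3(d+\rho^2)^2}\cdot\frac1{g(\rho)^3},\qquad m\le\rho<2.$$
Set $T(\rho)=0$ for $\rho<m$ and $T(2)=\infty$. The function $T$ is nondecreasing.

**Theorem 1 (Inverse-cube law).** If $\tau\ge(Nd\sigma)^C$, then $m<r_t<2$ and
$$\left|\frac{T(r_t)}{\tau}-1\right|\le\frac C{\log\tau}.$$

Informally, the excess loss is about $\mu/\xi_1+\Delta G(r)$. The first term drives $\xi_1$ up, which shrinks the radius. The second term resists in proportion to $g(r)$. The two balance when $g(r)$ is of order $1/\xi_1$, which is of order $\tau^{-1/3}$.

### 4.1 Distribution Shift and the Two Heads

**Theorem 2 (Sharp threshold under distribution shift).** The following hold for every instance, with $\tau\ge(Nd\sigma)^C$ in (i) and (ii).

(i) If $T(z_*)\ge(1+C/\log\tau)\,\tau$, then
$$\|\ell\|\le1-q_0\le\exp(-\tau^{1/8}).$$

(ii) If $T(z_*)\le(1-C/\log\tau)\,\tau$, then $q_0\le\exp(-\tau^{1/8})$. If $A_\delta$ also holds, then
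$$\|\ell-u_{c_*}\|\le\exp(-\tau^{1/8})+\sqrt2N\exp\big(-\delta\tau^{1/3}/(Nd)^C\big).$$

(iii) If $A_\delta$ holds with $0<\delta\le4$ and $\tau\ge(Nd)^C\delta^{-3}$, then the argmax head returns $c_*$.

For fixed $d$ and any fixed $\rho\in(0,2)$, we have $T(\rho)=S(\rho)^{-3N+o(N)}$. Thus every constant distance takes exponential time.

For a concrete example, define the *orthogonal instance* by $x_1\perp x_{N+1}$ and $c_1=1$, with $x_j=-x_{N+1}$ and $c_j=2$ for $j\ge2$. It has $z_*=1$ and margin $\delta=2$.

**Corollary 1 (Exponential separation of the heads).** Let $N\to\infty$ with $\log(d\sigma)=o(N)$. On the orthogonal instance:

- the argmax head is correct for all $\tau\ge(Nd)^C$;
- the rounding head is wrong for all $(Nd\sigma)^C\le\tau\le(1-C/N)\,T(1)$;
- the rounding head is correct for all $\tau\ge(1+C/N)\,T(1)$.

Here $T(1)$ is within a factor $(Nd)^C$ of $8^N$. For the square loss and $d=3$,
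$$T(1)=\frac{(\log2-\frac12)^2}{24\kappa}\cdot\frac{8^N}{N}.$$

**Remark 1 (The failure is learned).** Take $\sigma$ to be a sufficiently large power of $Nd$. By Lemma 2, there is an early step with $\log(10N)\le\xi_1^t\le\sigma-3$. At that step the rounding head is correct on the orthogonal instance. Further training makes it wrong for exponentially long, although the training loss never increases.

**Corollary 2 (No distribution-free logit bound).** Fix all parameters and let $t\to\infty$. Then
$$2-r_t=\Theta\big(t^{-2/(3N(d-1)-6)}\big).$$
There is an instance, lying in $A_\delta$ for every $\delta$, on which $\|\ell-u_{c_*}\|^2\to\kappa$. There is also a test distribution with no ties or antipodal points, supported in every $A_\delta$, whose mean squared logit error is $\Omega(1/\log t)$.

**Remark 2 (Relation to the earlier theorems).** Corollary 2 contradicts Theorem 2 of Athreya and Wang, which asserts polynomial decay in both cases. It also contradicts Theorem 2 of Li et al. Indeed, for $K=2$ the square loss is half of their binary loss with independent uniform labels, so the trajectories agree after rescaling $\eta$.

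The step that fails is the bound $\xi_1^t\le\frac7{15}\xi_2^t$, which Athreya and Wang import from Lemma 12 of Li et al. It says that $r_t\ge15/7$, whereas eventually $r_t<2$. The argmax guarantee survives: Theorem 2(iii) proves it with polynomial rather than exponential dependence on $1/\delta$.

### 4.2 The Excluded Loss

**Proposition 1 (Binary squentropy).** Under Assumptions 1 and 2, train with squentropy and $K=2$. Then the error probability of the argmax head on the training distribution does not tend to $0$.

## 5 Discussion, Limitations, and Future Work

The argmax head needs only a margin. Any guarantee on the logits or on rounding must also pay for the distance to the nearest neighbor, and $T(z_*)$ is the exact price to first order. A polynomially large mask $\sigma$ does not change this price. Removing the query from the softmax does remove the obstruction, since then $q_0=0$.

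The examples in Corollary 2 contain a single class. An instance with several classes and a positive margin is eventually recovered, and Corollary 1 shows how long that can take.

We analyze population gradient descent from the diagonal initialization. We have not optimized $C$, so we make no numerical prediction for small $N$. It remains open whether minibatch noise or adaptive optimizers change the exponent $3$.

## A Proof of the Inverse-Cube Law

Write $a=\xi_1$, $b=\xi_2$, $r=b/a$, $\phi_0=\phi(0,1)$ and $\phi_1=\phi(u_1,1)$. The subscript $+$ denotes the next iterate, and the query has code $u_{c_0}=0$.

We write $X\lesssim X'$ if $X\le(Nd)^CX'$. In this section $O(\cdot)$ hides only absolute constants. The facts about $f$ and $g$ that we use are collected in Lemma 6 (Appendix D).

### A.1 The Gradient

*Proof of Lemma 1.* The loss is invariant under conjugation of $W$ by $\operatorname{diag}(Q,\Pi,1)$, where $Q$ is orthogonal and $\Pi$ is a permutation matrix. At a matrix of the stated form, the gradient is therefore fixed by all these conjugations. Hence its $(1,1)$ block is scalar, and the other blocks in its first row and column vanish.

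Its second block column vanishes because the query has code $0$. Its $(2,3)$ block is permutation invariant and lies in the span of the codes, which is $\mathbf 1^\perp$, so it is zero. Induction on $t$ finishes the proof. ∎

Up to a common shift, the scores are $\theta_j=-az_j$ and $\theta_0=-b$. Let $\Phi$ be the loss averaged over the labels only, viewed as a function of the scores with the index $*$ fixed. Put $p_j=\partial\Phi/\partial\theta_j$. Since $\sum_{j=0}^Np_j=0$,
$$a_+=a+\frac\eta d(P-M),\qquad b_+=b+\eta B,\tag{1}$$
where
$$P=\mathbb E\sum_{j\in[N]\setminus\{*\}}(z_j-z_*)p_j,\qquad B=\mathbb E\,p_0,\qquad M=\mathbb E\,z_*p_0.$$

**Lemma 3 (Score derivatives).** Suppose $q_*\ge q_j$ for all $j\in[N]$. For every token $j\ne*$, including $j=0$,
$$\tfrac1{12}q_*q_j^2\le p_j\le3q_*q_j.\tag{2}$$
Moreover,
$$\frac{(1-q_*)^2}{24N}\le\Phi-\phi_1\le3(1-q_*),\qquad \frac{q_*}{24}\le\phi_0-\Phi\le3q_*.\tag{3}$$

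*Proof.* Regard $\Phi$ as a function of $q_1,\dots,q_N$. Put $\gamma_0=0$ and
$$\gamma_j=\partial_{q_j}\Phi+\kappa\mathbf 1\{j=*\},\qquad D=\kappa q_*-\sum_jq_j\gamma_j.$$
The chain rule gives $p_j=q_j(\gamma_j+D)$ for $j\ne*$.

*Square loss.* Here $\gamma_j=\kappa q_j$ for $j\in[N]$, so $D\ge\kappa q_*q_0$.

*Cross entropy.* Here $\gamma_j=\mathbb E\,[\operatorname{softmax}(\ell)]_{c_j}-1/K$. Condition on the other labels and let $\pi=\operatorname{softmax}(\ell-q_ju_{c_j})$. Then $[\operatorname{softmax}(\ell)]_{c_j}$ is the image of $\pi_{c_j}$ under
$$x\mapsto \frac{xe^{q_j}}{1-x+xe^{q_j}}.$$
This map is concave and at least $x$, and $\pi_{c_j}$ has mean $1/K$. By Jensen's inequality,
$$0\le\gamma_j\le\kappa\,\frac{e^{q_j}-1}{e^{q_j}+K-1}\le\frac{\kappa q_j}2.\tag{4}$$
Hence $D\ge\kappa q_*/2$.

*Squentropy.* The additional penalty has mean
$$\frac{q_*^2}{K^2}+\frac\kappa K\sum_{j\in[N]\setminus\{*\}}q_j^2.\tag{5}$$
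For $K\ge3$, the fraction in (4) is at most $(q_j+0.72q_j^2)/(3+q_j)\le q_j/3+q_j^2/6$. Thus
$$0\le\gamma_j\le\kappa(q_j+q_j^2/6),\qquad \gamma_*\le\kappa(2q_*/3+q_*^2/6).$$
It follows that $D\ge\kappa(q_*q_0+q_*^2/6)$.

In each case $q_*q_j/12\le\gamma_j+D\le3q_*$. This proves (2), which passes to convex combinations by linearity.

For (3), first raise $\theta_*$ to infinity. Along this path,
$$-\frac{d\Phi}{dq_*}=\frac{\sum_{j\ne*}p_j}{q_*(1-q_*)}\in\Big[\frac{1-q_*}{12N},\,3\Big],$$
and $\Phi\to\phi_1$. If instead we raise $\theta_0$, then $\tilde q=q_*/(1-q_0)$ stays constant, $d\Phi/dq_0\in[\tilde qq_0/12,\,3\tilde q]$, and $\Phi\to\phi_0$. Integrating along the two paths gives (3). ∎

**Lemma 4 (Positivity and descent).** At every step, $a\ge0$, $b\ge\sigma$, and
$$L_+\le L-\frac\eta4\Big(\frac{(P-M)^2}d+B^2\Big).\tag{6}$$

*Proof.* Suppose $a\ge0$ and $b\ge\sigma$. By (2), $P\ge0$ and $0\le M\le2B\le3/2$. In particular $b_+\ge b$.

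Assume for a contradiction that $a_+<0$. Then $a<M/6\le1/4$, so $q_0\le q_*e^{2a-\sigma}<0.003$. Since $M\le6\,\mathbb Eq_0$, we get $a<0.003$. Every $q_j$ with $j\in[N]$ therefore lies in $[0.99/N,1.01/N]$. Also,
$$\mathbb E(z_1-z_*)\ge\tfrac12\mathbb E|z_1-z_2|\ge\frac1{8k_d}\ge\frac1{2d}.$$
Now (2) gives
$$P\ge\frac{0.99^3}{24N^2d}>\frac{6\cdot1.01^3}{200N^2d}\ge M.$$
So $a_+\ge a$, a contradiction.

For (6), note that (1) is gradient descent in the coordinates $(\sqrt d\,a,b)$. Along a unit direction, the score velocities $v_j$ lie in an interval of length $\sqrt{1+4/d}$. Their variance under $q$ is thus at most $7/12$. With $\bar v=\sum_jq_jv_j$, the derivatives of $\ell$ are
$$\ell'=\sum_jq_j(v_j-\bar v)u_{c_j},\qquad \ell''=\sum_jq_j(v_j-\bar v)^2(u_{c_j}-\ell).$$
So $\|\ell'\|^2\le7/12$ and $\|\ell''\|\le7\sqrt2/12$.

On the convex hull of the codes, $\|\nabla\phi\|\le1+\sqrt2$, and the Hessian of $\phi$ restricted to $\mathbf 1^\perp$ has norm at most $3/2$. Hence $L$ is $3$-smooth, and (6) follows from $\eta\le1/2$. ∎

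### A.2 Growth Rate

*Proof of Lemma 2.* The sign conditions are in Lemma 4. Let $\mathcal E=L-\phi_1$.

*Step 1: an upper bound on $a$.* We have $q_j\le e^{-a(z_j-z_*)}$, and each difference $z_j-z_i$ with $i\ne j$ has density at most $k_d$. With (2), this gives
$$P\lesssim(1+a)^{-2},\qquad \mathbb E\sum_{j\in[N]\setminus\{*\}}q_j\lesssim(1+a)^{-1}.\tag{7}$$
Since $M\ge0$, we get $(1+a_+)^3-(1+a)^3\lesssim\eta$. Hence $1+a\lesssim(1+\tau)^{1/3}$.

*Step 2: lower bounds on $P$ and $\mathcal E$.* Let $U(z)=s(b-az)$ and $V=1-U$. Then $U(z_*)=q_*/(q_*+q_0)$, and $1/N\le q_*+q_0\le1$. By (3) and (6),
$$3\,\mathbb EU(z_*)\ge\phi_0-L\ge\phi_0-L(W^0)\ge\frac1{24(N+1)}.$$
So $\mathbb EU(z_*)\ge1/(100N)$.

Choose $z^\circ$ with $1-S(z^\circ)=1/(200N^2)$. Then $\mathbb P(z_*\le z^\circ)\le1/(200N)$. Since $U$ is nonincreasing, $U(z^\circ)\ge1/(200N)$. Also $z^\circ\le1-1/d$, because $f\le d/4$ and $S(1)=1/2$.

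Put $w=1/(2d(1+a))$ and consider the event
$$z_1\le z^\circ,\qquad z_2-z_1\in[w,2w],\qquad z_k>z^\circ\ \text{ for }k\ge3.$$
As $f$ is nondecreasing on $[0,1]$, its probability is at least $\frac w2\int_0^{z^\circ}f^2\gtrsim w$. On it, $*=1$ and $q_1,q_2\gtrsim1$. By (2) and (3),
$$P\gtrsim(1+a)^{-2},\qquad\mathcal E\gtrsim(1+a)^{-1}.\tag{8}$$

*Step 3: the mass of the query.* By (2), $B\gtrsim\mathbb E[UV^2(z_*)]$. On $[z^\circ,2)$ we have $g/G=Nf/S\gtrsim1$. Indeed, $f\ge1/(200N^2)$ on $[z^\circ,1]$, and $f\ge S$ on $[1,2)$. Since $(V^2)'=2aUV^2$,
$$\mathbb EV(z_*)^2\le V(z^\circ)^2+2a\int_{z^\circ}^2UV^2G\,dz\lesssim V(z^\circ)^2+aB.$$

The event $z_*\in[z^\circ,z^\circ+w]$ has probability $\gtrsim w$. On it, $U(z_*)\gtrsim1$ and $V(z_*)\ge V(z^\circ)$. Hence $V(z^\circ)^2\lesssim(1+a)B$.

Finally, $\mathbb E[UV(z_*)]\lesssim(1+a)^{-1}$ because $g\lesssim1$. Using $q_0\le V(z_*)$ and $V=V^2+UV$, we obtain
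$$\mathbb Eq_0\lesssim(1+a)B+(1+a)^{-1}.$$

*Step 4: conclusion.* Combining Step 3 with (3), (7) and (8) gives $\mathcal E\lesssim(1+a)(P+B)$. Since $P+B\le|P-M|+3B$, Step 1 and (6) yield
$$\mathcal E-\mathcal E_+\gtrsim\eta\,\mathcal E^2(1+\tau)^{-2/3}.$$
Thus $1/\mathcal E$ starts at $1/3$ or more and grows by $\gtrsim\eta(1+\tau)^{-2/3}$ per step. Therefore
$$(1+\tau)^{1/3}\lesssim1/\mathcal E\lesssim1+a\lesssim(1+\tau)^{1/3}.\qquad∎$$

When $z_*\ge r$ we have $q_*\le1/2$. So (3) also gives
$$G(r_t)\lesssim\mathcal E\lesssim(1+\tau)^{-1/3}.\tag{9}$$

### A.3 Expansion of the Gradient

**Lemma 5 (Two near-ties).** If $a\ge1$ and $r\ge(Nd)^{-2}$, then
$$|a^2P-\mu|\lesssim a^{-1}+\sqrt{G(r)},$$
$$|a^2B-\Delta a\,g(r)|+|a^2M-\Delta a\,rg(r)|\lesssim a^{-1}+\sqrt{g(r)}.$$

*Proof.* Fix $j\ne*$ and put $v=\theta_*-\theta_j$. Delete all tokens except $*$ and $j$. Call the resulting value of $p_j$ either $\psi(v)$ if $j\in[N]$, or $\psi_0(v)$ if $j=0$.

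Each is minus the $v$-derivative of the corresponding two-token loss, and is at most $3e^{-|v|}$ in absolute value. Integration gives
$$\int_0^\infty v\psi(v)\,dv=J,\qquad\int_{\mathbb R}\psi_0(v)\,dv=\Delta.$$
Under Assumption 3, these formulas and (2) show that $J$ and $\Delta$ lie between positive absolute constants.

The function $p_j=q_j\,\mathbb E\langle\nabla\phi(\ell,c_*),u_{c_j}-\ell\rangle$ is $O(1)$-Lipschitz in $q$ for the $\ell_1$ norm. The deletion moves $q$ by $2R$, where $R=1-q_*-q_j$. Also $|p_j|\le3e^{-|v|}$. So the deletion changes $p_j$ by
$$O\big(\min(R,e^{-|v|})\big)=O\big(\sqrt R\,e^{-|v|/2}\big).\tag{10}$$

*The term $P$.* By symmetry take $*=1$ and $j=2$, and substitute $z_2=z_1+v/a$:
$$a^2P=N(N-1)\int_0^\infty v\;\mathbb E\big[f(z_1+v/a)\,\mathbf 1\{z_k>z_1\ \forall k\ge3\}\,p_2\big]\,dv.$$
Here
$$\sqrt R\le\sum_{k\ge3}e^{-a(z_k-z_1)/2}+e^{-a|r-z_1|/2}+\mathbf 1\{z_1\ge r\}.$$
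By (10), replacing $p_2$ with $\psi(v)$ costs $\lesssim a^{-1}+S(r)^{N-1}\le a^{-1}+\sqrt{G(r)}$.

Since $f$ is unimodal, $\int|f(z+v/a)-f(z)|\,dz\le2k_dv/a$. So replacing $f(z_1+v/a)$ with $f(z_1)$ costs $\lesssim a^{-1}$. What remains is $\mu$.

*The terms $B$ and $M$.* Substituting $z_*=r-v/a$ gives
$$aB=\int_{\mathbb R}g(r-v/a)\,\mathbb E[p_0\mid z_*=r-v/a]\,dv.$$
Given $z_*=z$, each other distance has density at most $k_d/S(z)$. By Lemma 6(iii),
$$g(z)\,\mathbb E[\sqrt R\mid z_*=z]\lesssim\frac{g(z)}{aS(z)}\lesssim\frac{\sqrt{g(z)}}a.$$

For all real $v$ we also have
$$\big|\sqrt{g(r-v/a)}-\sqrt{g(r)}\big|\lesssim|v|/a.$$
This follows from Lemma 6(iii) if $v/a\le r/2$, and from $g\lesssim1$ otherwise.

Now replace $p_0$ with $\psi_0(v)$, and then $g(r-v/a)$ with $g(r)$. By (10) and the last two displays, each replacement changes $aB$ by $\lesssim a^{-1}\sqrt{g(r)}+a^{-2}$. What remains is $\Delta g(r)$.

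The same argument applies to $M$ with $zg(z)$ in place of $g(z)$. Its square root is also bounded and Lipschitz on $[(Nd)^{-3},\infty)$, with constants $\lesssim1$. ∎

### A.4 Evolution of the Radius

*Proof of Theorem 1.* In Steps 1 and 2 we assume $\tau\ge\tau_0=(Nd)^{C_0}$. The absolute constant $C_0$ is large enough that the factors hidden by $\lesssim$ are absorbed by the small powers of $\tau$ used below.

*Step 1: normalized dynamics.* By (9) and Lemma 6(i), $r\ge2/(Nd)$. Define
$$\omega=\frac{r^2}{d+r^2},\qquad h=\frac{\eta\mu}{da^3},\qquad \chi(z)=\frac{\Delta(d+z^2)g(z)}{\mu z},\qquad Y=a\chi(r).$$
We have $Y\lesssim a$ and $\sqrt{g(r)}\lesssim(1+Y)/\sqrt a$. By Lemma 2, $h(1+Y)\lesssim\tau^{-2/3}$. Inserting Lemma 5 and (9) into (1) gives
$$\log\frac{a_+}a=h(1-\omega Y+\epsilon_1),\qquad\log\frac{r_+}r=h(Y-1+\epsilon_2),\tag{11}$$
where $|\epsilon_1|,|\epsilon_2|\le(1+Y)\tau^{-1/7}$.

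We will also use
$$\log(a_+/a)\le2h,\qquad|Y_+-Y|\le\tau^{-1/4}.\tag{12}$$
The first bound holds because $M\ge0$ and $a^2P\le2\mu$. For the second, $\chi$ vanishes beyond $2$, and on $[1/(Nd),\infty)$ it is bounded and Lipschitz with constants $\lesssim1$. Hence $|Y_+-Y|\lesssim a\tau^{-2/3}\lesssim\tau^{-1/3}$.

*Step 2: $Y$ is pushed toward $1$.* Let $z<2$ lie between $r$ and $r_+$, endpoints included. By (9), $G(z)\lesssim\tau^{-1/3}$. Lemma 6(iii) then gives $g\lesssim\tau^{-2/9}$ on $[z,2]$.

Since $g(m)\ge1/2$, we have $z>m$. Concavity of $\log g$ gives
$$-z(\log g)'(z)\ge\log\frac{g(m)}{g(z)}\ge\frac{\log\tau}5.$$
The factor $(d+z^2)/z$ contributes at most $1$ to $z(\log\chi)'(z)$, so
$$-z(\log\chi)'(z)\ge\frac{\log\tau}6.\tag{13}$$

Suppose that $|Y-1|\ge500/\log\tau$. Then $|\epsilon_i|\le|Y-1|/2$. If $Y>1$, then (11) and (13) give
$$\log\frac{Y_+}Y\le h\Big(1+\frac{Y-1}2-\frac{(Y-1)\log\tau}{12}\Big)\le-24h.\tag{14}$$
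If $Y<1$, then $a_+\ge a$ and $\log(r_+/r)\le-h(1-Y)/2$. Provided $Y>0$, this gives
$$\log\frac{Y_+}Y\ge\frac{h(1-Y)\log\tau}{12}\ge24h.\tag{15}$$

*Step 3: $Y$ reaches $1$ and stays there.* Since $B\le1$, the radius is at most $\sigma+\tau_0+1$ at the first step with training time at least $\tau_0$. Afterwards it decreases whenever $r\ge2$, because then $Y=0$. By (11) it cannot jump from below $2$ to above $3$. So at all later steps,
$$2/(Nd)\le r\le\sigma+\tau_0+1.\tag{16}$$

Now fix a final time $\tau\ge(Nd\sigma)^C$, with $C$ large compared with $C_0$. Consider the two windows of training time $[\tau^{1/2},\tau^{3/4}]$ and $[\tau^{3/4},\tau]$. By Lemma 2, $\log a$ increases by $\frac1{12}\log\tau-O(\log(Nd))$ across each. By (12), the sum of $h$ over each window is at least $\frac1{25}\log\tau$.

If $Y<1/2$ throughout the first window, then $r$ shrinks by a factor of at least $\tau^{1/100}$, contradicting (16). So at some step of that window, $1/2\le Y\le\tau^{1/2}$.

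Put $\varepsilon=1000/\log\tau$. From that step on, (14) and (15) reduce $|\log Y|$ by at least $24h$ per step until $Y$ enters $[1-\varepsilon,1+\varepsilon]$. By (12), each step moves $Y$ by at most $\tau^{-1/8}<\varepsilon$, so it cannot jump over this interval. Since $\frac{24}{25}>\frac12$, it enters before the end of the second window.

If $Y$ later leaves the interval, it overshoots by at most $\tau^{-1/8}$ and then moves back toward it. Therefore, at the final time,
$$Y=1+O(1/\log\tau).\tag{17}$$
In particular $g(r)>0$, so $r<2$. Step 2 then gives $r>m$.

*Step 4: the elapsed time.* Let $Z=(d+r^2)a^3/(3\mu)$. By (11) and (17),
$$\log(Z_+/Z)=h\big(3(1-\omega)+O(1/\log\tau)\big).$$
We have $3(1-\omega)hZ=\eta$ and $1-\omega\ge3/7$. Hence
$$Z_+-Z=\eta\big(1+O(1/\log\tau)\big).$$
Enlarge $C$ so that this holds from training time $\sqrt\tau$ onward. At that time $Z\lesssim\sqrt\tau$, so summing gives $Z=\tau(1+O(1/\log\tau))$. Finally, $T(r)=Z/Y^3$ by definition, and (17) completes the proof. ∎

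## B Distribution Shift and the Two Heads

*Proof of Theorem 2.* Put $\zeta=\tau^{1/7}/a$, so that $\zeta\lesssim\tau^{-4/21}$. By (17), $\sqrt{g(r)}$ is within a factor $(Nd)^{O(1)}$ of $\tau^{-1/6}$. Lemma 6(iii) therefore gives
$$g(z)=g(r)\big(1+O(\tau^{-1/50})\big)\qquad\text{for }|z-r|\le\zeta.$$
In particular $0<g<1/2$ on this interval, so it lies in $(m,2)$. Theorem 1 now gives $T(r\pm\zeta)=\tau(1+O(1/\log\tau))$.

In case (i), monotonicity of $T$ forces $z_*>r+\zeta$. Then
$$\|\ell\|\le1-q_0\le Ne^{-a\zeta}\le\exp(-\tau^{1/8}).$$

In case (ii), it forces $z_*<r-\zeta$, so $q_0\le e^{-a\zeta}$. On $A_\delta$, the examples of classes other than $c_*$ have total weight at most $Nq_*e^{-a\delta/2}$. As in Athreya and Wang, the triangle inequality gives
$$\|\ell-u_{c_*}\|\le q_0+\sqrt2Ne^{-a\delta/2}.$$
Lemma 2 finishes the proof of (ii).

For (iii), the argmax head picks the class with the largest total weight. This is $c_*$ as soon as $a\delta>2\log N$, which Lemma 2 guarantees. ∎

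*Proof of Corollary 1.* We have $g(1)=Nk_d2^{1-N}$, so
$$T(1)=\frac{\mu^2\,8^N}{24\Delta^3(d+1)^2N^3k_d^3}.$$
Lemma 6 gives the stated size. For $d=3$ we have $k_d=1/2$ and $\mu=JN/2$, which gives the closed form.

The argmax claim is Theorem 2(iii). For $\tau\ge T(1)/2$ we have $\log\tau=\Omega(N)$. Hence Theorem 2(i) applies throughout the first range for the rounding head, and Theorem 2(ii) throughout the second.

In the first range, $\sum_jq_jc_j\le2(1-q_0)$, which rounds to $0$. In the second, $|\sum_jq_jc_j-1|\le q_0+Ne^{-a}<1/2$. ∎

*Proof of Corollary 2.* As $z\uparrow2$, we have $g(z)=\Theta((2-z)^{N(d-1)/2-1})$. Theorem 1 then gives the rate for $2-r_t$.

Give all examples the same class. Then every $A_\delta$ holds and $\|\ell-u_{c_*}\|^2=\kappa q_0^2$. If all examples are at $-x_{N+1}$, then $T(z_*)=\infty$, and $q_0\to1$ by Theorem 2(i).

For the second example, draw $z_*$ with $\mathbb P(z_*\ge2-x)=1/\log(e/x)$ for $0<x\le1$. Draw the other distances independently and uniformly from $(z_*,2)$. Whenever $z_*\ge r_t$, we have $q_0\ge1/(N+1)$. This event has probability $\Omega(1/\log t)$. ∎

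## C Binary Squentropy

*Proof of Proposition 1.* Lemma 1 and (6) hold with the same proofs. By (4) and (5), $0\le\gamma_j\le\frac34q_j$. So $|p_j|\le3q_*q_j$ for $j\ne*$ when $a\ge0$. The estimates of Lemma 5 use only this part of (2), so they hold as well.

Write $\ell=xu_{c_*}$. The loss becomes
$$\varphi(x)=\log2-\frac x2+\log\cosh\frac x2+\frac{x^2}4.$$
Thus $0<\Delta<0.13$. Substituting $x=\tanh(v/2)$ in the definition of $J$, and using $\tanh(x/2)\ge x\tanh(1/2)$ on $[0,1]$, gives
$$J=\int_0^1\frac{\varphi(x)-\varphi(1)}{1-x^2}\,dx\le\frac{\log2}2-\frac{\tanh(1/2)}4-\frac14<0.$$
Hence $\mu<0$.

Suppose that the error probability tends to $0$. For any $A>0$, consider the event that every other example has the label opposite to $c_*$ and satisfies $z_j-z_*<(\log2)/A$. It has positive probability, and the argmax head errs on it whenever $a\le A$. So $a_t\to\infty$.

The probability that two scores differ by less than $\sqrt{a_t}$ then tends to $0$. It follows that
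$$L(W^t)=\phi_1+\Delta G(r_t)+o(1).$$
By (6), $G(r_t)$ converges to a limit $G_\infty$.

At initialization every example has the same weight $q\in[\frac1{N+1},\frac1N]$. Using $\log\cosh(x/2)\le x^2/8$,
$$L(W^0)\le\phi_0-\frac q2+\frac38Nq^2\le\phi_0-\frac q8.$$
Hence $1-G_\infty>1/(2N)$. By Lemma 6(i), $r_t\ge(Nd)^{-2}$ for large $t$, so Lemma 5 applies.

If $G_\infty>0$, then $r_t$ converges to a point of $(0,2)$. Thus $a^2M\to\infty$ while $a^2P$ stays bounded. So $a_t$ is eventually decreasing, a contradiction.

If $G_\infty=0$, then $g(r_t)\to0$ and $a^2P\to\mu$. Also $a^2(M-rB)\to0$. This follows from Lemma 5 when $r\le3$, and from $|p_0|\le3e^{-a(r-2)}$ when $r>3$. By (1), the increment of $da^2+b^2$ is
$$2\eta a(P-M+rB)+O(a^{-2})=\frac{2\eta\mu+o(1)}a.$$
This is eventually negative, again contradicting $a_t\to\infty$. ∎

## D Auxiliary Sphere-Geometry Results

**Lemma 6 (Distance laws).**

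(i) $1/2\le k_d\le d/4$, $f\le k_d$ and $g\le Nk_d$. In particular, $G(z)\ge1-Ndz/4$ for $z\ge0$.

(ii) $g$ is log-concave, $m\le1$, $g(m)\ge1/2$, and $T$ is nondecreasing.

(iii) $\sqrt g\lesssim S$. On $[(Nd)^{-3},\infty)$, the function $\sqrt g$ is Lipschitz with constant $\lesssim1$, and $g\lesssim G^{2/3}$.

(iv) $1\le\mu/J\le Nk_d$.

*Proof.* (i) The maximum of a density on $[0,2]$ is at least $1/2$, and $k_d=\max f$. The inequality $\Gamma(x+\frac12)\le\sqrt x\,\Gamma(x)$ gives $k_d\le\sqrt{(d-1)/(2\pi)}\le d/4$.

(ii) The density $f$ is log-concave for $d\ge3$. The tail of a log-concave density is log-concave (Prékopa, 1973), so $g$ is log-concave too. It is strictly decreasing on $[1,2]$, so $m\le1$, and $g(m)\ge1/2$ as in (i). Finally, $g$ is nonincreasing on $[m,2]$, and $\rho^3/(d+\rho^2)^2$ is increasing for $\rho^2<3d$.

(iii) Since $N\ge3$, on $[0,2]$ we have $\sqrt g\le\sqrt{Nk_d}\,S$ and $S(z)\le k_d(2-z)$. Moreover,
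$$(\sqrt g)'=\frac{\sqrt g}2\Big(\frac{f'}f-(N-1)\frac fS\Big),\qquad\Big|\frac{f'}f\Big|\le\frac d{\min(z,2-z)}.$$
These bounds give a Lipschitz constant $\Lambda\lesssim1$ on the stated range. Then $g\ge g(z)/4$ on $[z,\,z+\sqrt{g(z)}/(2\Lambda)]$, so $G(z)\gtrsim g(z)^{3/2}$.

(iv) The upper bound follows from $\int fS^{N-2}=1/(N-1)$. For the lower bound, the Cauchy–Schwarz inequality gives
$$2\int_0^2f^2S^{N-2}\ge\Big(\int_0^2fS^{N/2-1}\Big)^2=\frac4{N^2}.\qquad∎$$
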